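# Sharp Rates for Gradient-Projection and Composite Schemes at the Critical Step Size 2/L

Claude

*Autonomous unpublished manuscript*

**Abstract:** The gradient-projection algorithm with step size $2/L$ is analyzed for convex functions with $L$-Lipschitz gradient on a Hilbert space. The worst-case objective error at the midpoint of two consecutive iterates is shown to have exact order $n^{-2/3}$, the lower bound being attained in dimension $n+3$. Exact orders are also obtained for longer averages and for final steps of size $1/L$. The results are applied to the explicit composite scheme of Ceng, Postolache, Wen and Yao, with fixed constraint parameters, a self-adjoint strongly positive operator and small nonincreasing controls satisfying $ns_n\to0$. For its midpoints, the best exponent is $2/3$ without equilibrium and inclusion constraints, and $1/2$ with them.

**Keywords:** gradient-projection algorithm; critical step size; lower bound; minimization problem; variational inclusion

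**MSC:** 47H09; 47J25; 65K05; 90C25

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:H\to\mathbf R$ be convex with $L$-Lipschitz gradient. We consider the problem

$$f^*=\min_{x\in C}f(x),$$

whose solution set $\Xi$ is assumed nonempty. The gradient-projection algorithm (GPA) reads

$$x_{n+1}=P_C(x_n-\lambda\nabla f(x_n)),\quad x_0\in C. \tag{1}$$

Put $R=\|x_0-p\|$, where $p\in\Xi$. For $C=H$ and $0<\lambda<2/L$, Drori and Teboulle [1] conjectured, and Kim [2] proved, the exact bound

$$f(x_n)-f^*\le\frac{LR^2}{2}\max\Big\{\frac1{2n\lambda L+1},\,(1-\lambda L)^{2n}\Big\}.$$

Rotaru, Glineur and Patrinos [3] found exact gradient bounds in the same range. Teboulle and Vaisbourd [4] obtained the rate $1/n$ for a particular sequence of steps increasing to $2/L$.

In [5], Ceng, Postolache, Wen and Yao tied the step size to a control sequence $s_n\to0$ by writing

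$$P_C(I-\lambda_n\nabla f)=s_nI+(1-s_n)T_n,\qquad \lambda_n=\frac{2-4s_n}{L}.$$

They studied the composite scheme

$$\begin{cases}v_n=W_nx_n,\\ y_n=\alpha_n\gamma T_nv_n+(I-\alpha_n\mu F)Vx_n,\\ x_{n+1}=P_C[(I-s_nA)T_nv_n+s_ny_n],\end{cases} \tag{2}$$

where $W_n$ is a product of forward–backward steps for generalized mixed equilibria and variational inclusions. Their Theorem 3 gives strong convergence when $\alpha_n\to0$, $s_n\to0$, $\sum s_n=\infty$ and $x_{n+1}-x_n\rightharpoonup0$. It gives no rate.

Any rate for (2) must take account of the limiting operator

$$T=P_C\Big(I-\frac2L\nabla f\Big),$$

which appears in Theorem 2 of [5]. For $f=\frac L2\|\cdot\|^2$ and $C=H$ we have $T=-I$, so the iterates of $T$ make no progress. The obvious remedy is to report an average,

$$\bar x_n=\frac{x_n+x_{n+1}}2\qquad\text{or}\qquad \bar x_{n,k}=\frac1k\sum_{i=n-k+1}^n\bar x_i .$$

One may also report the point $z_{n,k}$ obtained from $\bar x_n$ by $k$ steps of (1) with $\lambda=1/L$.

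Two special cases suggest the rate $1/n$.

(i) For quadratic $f$ and $C=H$, the midpoint error is at most $LR^2/(8en)$, because $\frac12t(1-t)^2(1-2t)^{2n}\le1/(8en)$ on $[0,1]$.

(ii) For $C=H$, the operator $T$ is a reflected resolvent. Averages over the whole orbit then fall under the $O(1/n)$ ergodic analysis of Peaceman–Rachford splitting by Davis and Yin [6].

Period-two behavior of gradient descent has also been studied for particular nonconvex losses [7]. We know of no earlier sharp rate for $\bar x_n$ at $\lambda=2/L$.

In this paper we show that the rate $1/n$ fails. For $\lambda=2/L$, the worst cases over all dimensions have the following orders, up to absolute constants.

| Quantity | Exact order | Range |
|---|---|---|
| $\Vert x_{n+2k}-x_n\Vert$ | $R\sqrt{k/n}$ | $1\le k\le n$ |
| $f(\bar x_n)-f^*$ | $LR^2n^{-2/3}$ | $n\ge8$ |
| least error on the affine hull of $x_{n+1-k},\dots,x_{n+1}$, within $C$ | $LR^2\min\{n^{-2/3},(kn)^{-1/2}\}$ | $1\le k\le n/8$ |
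| $f(z_{n,k})-f^*$ | $LR^2k^{-1/3}n^{-2/3}$ | $1\le k\le n/200$ |

We then determine how far Theorem 3 of [5] can be strengthened by a rate. Under conditions (S1)–(S3) of Section 3 and $ns_n\to0$, the best exponent for the midpoints of (2) is $2/3$ if $W_n=I$, and $1/2$ in general.

Several standard ideas enter the proofs. We use smooth convex interpolation [8], chains that open one coordinate per step [9], comparison of the last iterate with earlier ones [10], and slow rotations as in lower bounds for the proximal point method [11].

## 2. Preliminaries

Recall that $z=P_Cx$ if and only if $z\in C$ and $\langle x-z,y-z\rangle\le0$ for all $y\in C$. An averaged mapping $W$ is nonexpansive, and for some $\nu>0$ it satisfies

$$\|Wx-p\|^2\le\|x-p\|^2-\nu\|x-Wx\|^2,\quad\forall p\in\mathrm{Fix}(W).$$

The mappings $T$ and $T_n$ are nonexpansive and fix $\Xi$ pointwise [5].

**Lemma 1** ([9,12])**.** *For all $x,y\in H$,*

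$$\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2 .$$

**Lemma 2** ([13])**.** *Let $z_0\in C$ and $z_{j+1}=P_C(z_j-\nabla f(z_j)/L)$. For every $y\in C$,*

$$f(z_{j+1})-f(y)\le\tfrac L2\big(\|z_j-y\|^2-\|z_{j+1}-y\|^2\big).$$

*Consequently, $f(z_{j+1})\le f(z_j)-\frac L2\|z_{j+1}-z_j\|^2$ and $f(z_k)\le f(y)+\frac L{2k}\|z_0-y\|^2$.*

The next lemma is a form of the interpolation theorem of [8]. We include the proof because we need this particular interpolant.

**Lemma 3.** *Let finitely many triples $(m_j,w_j,\psi_j)\in H\times H\times\mathbf R$ satisfy*

$$\psi_j\ge\psi_i+\langle w_i,m_j-m_i\rangle,\qquad 0\le\psi_i\le\langle w_i,m_i\rangle,\quad\forall i,j. \tag{3}$$

*Define*

$$f(x)=\min\Big\{\sum t_j\psi_j+\frac12\Big\|x-\sum t_jm_j\Big\|^2:\ t_j\ge0,\ \sum t_j\le1\Big\}.$$

*Then $f$ is convex with $1$-Lipschitz gradient, $0\le f\le\frac12\|\cdot\|^2$, $f(m_j)\le\psi_j$ and $\nabla f(m_j+w_j)=w_j$. Moreover, if $\langle g,m_j\rangle\le\psi_j$ for all $j$, then*

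$$f(x)\ge\langle g,x\rangle-\tfrac12\|g\|^2,\quad\forall x\in H. \tag{4}$$

**Proof.** The function $f$ is the Moreau envelope of the proper closed convex function

$$\psi(z)=\min\Big\{\sum t_j\psi_j:\ \sum t_jm_j=z,\ t_j\ge0,\ \sum t_j\le1\Big\}.$$

By (3), the affine function $\psi_i+\langle w_i,\cdot-m_i\rangle$ lies below $\psi$ and touches it at $m_i$. Hence $w_i\in\partial\psi(m_i)$, which means $\nabla f(m_i+w_i)=w_i$. The hypothesis on $g$ gives $\psi\ge\langle g,\cdot\rangle$, and taking envelopes gives (4). The other bounds follow from the definition. □

**Lemma 4** ([14])**.** *If $0\le d_{n+1}\le(1-\omega_n)d_n+r_n$, where $\omega_n\in[0,1]$, $\sum\omega_n=\infty$, $r_n\ge0$ and $\sum r_n<\infty$, then $d_n\to0$.*

## 3. Main Results

In proving upper bounds we fix $p\in\Xi$ and normalize so that $L=1$, $p=0$ and $f(0)=0$. Put $\ell=\langle\nabla f(0),\cdot\rangle$ and $f_0=f-\ell$. Then $f_0\ge0$ on $H$ and $\ell\ge0$ on $C$. For $x,x'\in C$, set

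$$Yx=x-2\nabla f_0(x),\qquad Ux=Yx-Tx,\qquad D(x)=\|x\|^2-\|Tx\|^2,$$

$$D(x,x')=\|x-x'\|^2-\|Tx-Tx'\|^2,\qquad E(x,x')=D(x)+D(x')+D(x,x').$$

We first show that $Y$ is nearly symmetric wherever $T$ nearly preserves distances.

**Lemma 5.** *For all $x,x'\in C$:*

*(i) $\|Ux\|^2\le D(x)$ and $0\le\|x\|^2-\|Yx\|^2\le D(x)$;*

*(ii) $|\langle Yx,x'\rangle-\langle Yx',x\rangle|\le\frac12E(x,x')$ and $|\langle Ux,Tx'\rangle|\le\frac12E(x,x')$;*

*(iii) both $f_0\big(\frac{x+Tx}2\big)$ and $\ell(Tx)$ are at most $\frac14D(x')+\|x-x'\|^2$.*

**Proof.** Write $w=\nabla f_0(x)$, $m=x-w$, $u=Ux$ and

$$\psi=f_0(x)-\tfrac12\|w\|^2,\qquad a=\langle w,m\rangle,\qquad b=\langle u,Tx\rangle.$$

Primed letters refer to $x'$. Also put $a''=\langle w-w',m-m'\rangle$ and $b''=\langle u-u',Tx-Tx'\rangle$. Lemma 1 and the projection inequality give

$$\psi'\ge\psi+\langle w,m'-m\rangle,\qquad \langle u,z-Tx\rangle\le2\ell(z)-2\ell(Tx),\quad\forall z\in C. \tag{5}$$

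Comparison with the origin yields $0\le\psi\le a$ and $0\le2\ell(Tx)\le b$. Taking $z=Tx'$ and adding the inequalities with $x,x'$ interchanged yields $a'',b''\ge0$. Expanding squares, we get $\|x\|^2-\|Yx\|^2=4a$ and

$$D(x)=4a+2b+\|u\|^2,\qquad D(x,x')=4a''+2b''+\|u-u'\|^2. \tag{6}$$

This proves (i).

By (5), both $\langle w,m'\rangle$ and $\langle w',m\rangle$ are at most $a+a'$. Their sum is $a+a'-a''$, so both lie in $[-a'',a+a']$. In the same way, $\langle u,Tx'\rangle\in[-b'',b+b']$. Since

$$\langle Yx,x'\rangle-\langle Yx',x\rangle=2\langle w',m\rangle-2\langle w,m'\rangle,$$

(ii) follows from (6).

Let $d=\|x-x'\|$. Lemma 1 gives $f_0(z)\le\psi'+\frac12\|z-m'\|^2$ for all $z$, and $m'=\frac12(x'+Tx'+u')$. Hence

$$f_0\Big(\frac{x+Tx}2\Big)\le a'+\tfrac12\big(d+\tfrac12\|u'\|\big)^2\le\tfrac14D(x')+d^2 .$$

Finally, $\|u-u'\|\le d$ by (6). Therefore (5) gives

$$2\ell(Tx)\le2\ell(Tx')+\langle u,Tx-Tx'\rangle\le b'+(\|u'\|+d)d\le\tfrac12D(x')+\tfrac32d^2.\qquad\square$$

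We allow small errors in the orbit, so that the estimates also apply to (2).

**Proposition 1.** *Let $n\ge1$, $p\in\Xi$, $R>0$ and $\sigma\ge0$. Assume that $x_0,\dots,x_{n+1}\in C$ satisfy:*

*(H1) $\|x_i-p\|\le R$ for $i\le n+1$, and $\|x_{i+1}-Tx_i\|\le\sigma$ for $i\le n$;*

*(H2) $\|x_{j+r}-x_j\|\le\|x_{i+r}-x_i\|+r\sigma$ for $r\ge1$ and $0\le i\le j\le n+1-r$;*

*(H3) $(n+1)\sigma\,(R+\|\nabla f(p)\|/L)\le R^2$.*

*Then, for $1\le k\le n$,*

$$\|x_{j+2k}-x_j\|\le8R\sqrt{k/j}+2k\sigma\quad(1\le j\le n+1-2k), \tag{7}$$

$$f(\bar x_n)-f^*\le\frac{150LR^2}{n^{2/3}},\qquad f(\bar x_{n,k})-f^*\le\frac{13LR^2}{\sqrt{kn}},\qquad f(z_{n,k})-f^*\le\frac{300LR^2}{k^{1/3}n^{2/3}}. \tag{8}$$

**Proof.** Write $D_i=D(x_i)$ and $E_{i,j}=E(x_i,x_j)$.

**Step 1.** We prove (7). By (H1), for $i,j\le n$,

$$D_i\le\|x_i\|^2-\|x_{i+1}\|^2+2R\sigma, \tag{9}$$

$$D(x_i,x_j)\le\|x_i-x_j\|^2-\|x_{i+1}-x_{j+1}\|^2+8R\sigma .$$

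Telescoping and (H3) give, for every $r\ge0$,

$$\sum_{i=0}^nD_i\le3R^2,\qquad\sum_{i=0}^{n-r}E_{i,i+r}\le18R^2. \tag{10}$$

Let $1\le i,j\le n$. Since $\|Ux_i\|\le R$, the number $\langle x_{i+1},x_j\rangle$ differs from $\langle Yx_i,x_j\rangle-\langle Ux_i,Tx_{j-1}\rangle$ by at most $2R\sigma$. Lemma 5(ii) therefore gives

$$|\langle x_{i+1},x_j\rangle-\langle x_i,x_{j+1}\rangle|\le\tfrac12(E_{i,j}+E_{i,j-1}+E_{i-1,j})+4R\sigma .$$

By (10), the right side sums to at most $31R^2$ over the pairs with any fixed $j-i\ge1$. Now use the identity

$$\begin{aligned}\|x_{c+k}-x_{c-k}\|^2={}&2\sum_{l=1}^k\big(\langle x_{c-l+1},x_{c+l-1}\rangle-\langle x_{c-l},x_{c+l}\rangle\big)\\&+\|x_{c+k}\|^2+\|x_{c-k}\|^2-2\|x_c\|^2 .\end{aligned}$$

Sum it over $k+1\le c\le n+1-k$. The first line contributes at most $62kR^2$, and the second telescopes to at most $2kR^2$. Thus

$$\sum_{i=1}^{n+1-2k}\|x_{i+2k}-x_i\|^2\le64kR^2 .$$

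One of the first $j$ terms is at most $64kR^2/j$, and (H2) gives (7).

**Step 2.** Let $1\le K\le n/8$ be an integer and $i\in\{n-1,n,n+1\}$. Then $i-2K\ge5n/8$ and $\sigma\le R/n$. From (7) and (9),

$$\|x_i-x_{i-2K}\|\le11R\sqrt{K/n},\qquad\sum_{j=i-2K}^{i-1}D_j\le24R^2\sqrt{K/n}. \tag{11}$$

**Step 3.** For $i\le n$, put

$$\Theta_i=\min_{0\le j\le n}\Big(\tfrac14D_j+\|x_i-x_j\|^2\Big)\le\tfrac14D_i .$$

The function $f_0$ is $R$-Lipschitz on the ball of radius $R$ about the origin. Hence Lemma 5(iii), (H1) and (H3) give

$$f(\bar x_i)\le\tfrac32\Theta_i+\tfrac12\Theta_{i-1}+\frac{R^2}n\le\tfrac38D_i+\tfrac18D_{i-1}+\frac{R^2}n,\quad1\le i\le n. \tag{12}$$

For $n<8$, this proves the first bound in (8). Let $n\ge8$ and $i\in\{n-1,n\}$. By (11), one of $j=i-2,i-4,\dots,i-2K$ has $D_j\le24R^2/\sqrt{Kn}$. Therefore

$$\Theta_i\le\frac{6R^2}{\sqrt{Kn}}+\frac{121R^2K}{n}.$$

The choice $K=\lfloor n^{1/3}/2\rfloor\ge n^{1/3}/4$ gives $\Theta_i\le73R^2n^{-2/3}$. The first bound follows from (12).

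**Step 4.** By convexity and (12),

$$f(\bar x_{n,k})\le\frac1{2k}\sum_{j=n-k}^nD_j+\frac{R^2}n .$$

The second bound follows from (11) if $k\le n/8$, and from (10) otherwise.

For the third, put $t=k^{2/3}n^{1/3}\in[k,n]$. If $t<8$, then $k^{1/3}<2$, and we use $f(z_{n,k})\le f(\bar x_n)$. Otherwise take $K=\lfloor t/8\rfloor\ge t/16$. By (11) and (12), one of $j=n,n-2,\dots,n-2K+2$ satisfies

$$f(\bar x_j)\le\frac{10R^2}{\sqrt{Kn}},\qquad\|\bar x_n-\bar x_j\|\le11R\sqrt{K/n}.$$

Lemma 2 with $y=\bar x_j$ gives $f(z_{n,k})\le48R^2k^{-1/3}n^{-2/3}$. □

**Theorem 1.** *Let $\{x_n\}$ be generated by (1) with $\lambda=2/L$, and let $R=\|x_0-p\|$ with $p\in\Xi$. For $1\le k\le n$, we have $\|x_{n+2k}-x_n\|\le8R\sqrt{k/n}$, and the three bounds (8) hold.*

**Proof.** The case $R=0$ is trivial. Otherwise, since $T$ is nonexpansive, every initial segment of the orbit satisfies (H1)–(H3) with $\sigma=0$. □

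We turn to lower bounds. The construction allows damping, again for the sake of (2). In the next statement, $a_j=b_j=1$ is the GPA with $C=H$, $L=1$ and $\lambda=2$.

**Proposition 2.** *Let $N,K$ be positive integers with $N^{1/3}/4\le K\le N/8$, and let*

$$1-\frac1{2(j+1)}\le b_j\le a_j\le1,\quad0\le j<N. \tag{13}$$

*There exist a convex $f:\mathbf R^{N+2}\to\mathbf R$ with $1$-Lipschitz gradient and $\min f=f(0)=0$, and a point $x_0\ne0$, for which the iterates*

$$x_{j+1}=a_jx_j-(a_j+b_j)\nabla f(x_j) \tag{14}$$

*satisfy*

$$f(z)\ge\frac{(b_0\cdots b_{N-1})^2\,\|x_0\|^2}{2080\sqrt{KN}},\quad\forall z\in\mathrm{conv}\{x_{N-K},\dots,x_N\}. \tag{15}$$

*If all $a_j=1$, then (15) holds on the affine hull of these points.*

**Proof.** Put $\xi_j=\prod_{l<j}a_l$, $\zeta_j=\prod_{l<j}b_l$, $\xi=\xi_N$ and $\zeta=\zeta_N$. The ratio $\zeta_j/\xi_j$ is nonincreasing. Since $a_j^2\ge b_j^2\ge j/(j+1)$,

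$$\xi_j\le2\xi,\qquad\zeta_j\le2\zeta\qquad(N/4\le j\le N). \tag{16}$$

**Step 1.** We define the orbit. Let $e,e_0,\dots,e_N$ be an orthonormal basis. Set

$$q=N-4K\ge\frac N2,\qquad G=\frac{\xi\zeta}{5\sqrt{KN}},\qquad\delta=\sqrt{\frac{\zeta}{N\xi}},\qquad\rho_0=1,\qquad\rho_l=\sqrt{\frac{2\zeta_l}{\xi_l}}\ \ (l\ge1).$$

Let $G_j=0$ for $j<q$ and $G_j=G$ for $j\ge q$. Define

$$P_j=\zeta_j\Big(1+2\delta^2\sum_{l=j+1}^N\frac{\xi_l}{\zeta_l}\Big),\qquad Q_0=0,\qquad Q_{j+1}=1+a_j+b_jQ_j .$$

Then $P_{j+1}=b_jP_j-2\delta^2\xi_{j+1}$, and $P_j$ decreases from $P_0\le3$ to $P_N=\zeta$. Also $Q_j\le2j$, so (13) gives $Q_{j+1}-Q_j\ge1$. In particular, $Q_j\ge j$.

Introduce the vectors

$$\hat m_j=\xi_j\sum_{l=0}^j\rho_le_l,\qquad\hat w_j=-\zeta_j\sum_{l=0}^j(-1)^{j-l}\frac{\xi_l}{\zeta_l}\rho_le_l,\qquad h=\sum_{l=q}^N\frac{(-1)^l}{\rho_l}\Big(\frac{G_l}{\xi_l}+\frac{G_{l-1}}{\xi_{l-1}}\Big)e_l,$$

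and, for $0\le j\le N$,

$$m_j=\hat m_j+(-1)^j(\delta\xi_je-h),\qquad w_j=\hat w_j+(-1)^j\Big(\frac{P_j+\zeta_j}\delta\,e+Q_jh\Big).$$

The hatted parts open a new coordinate at every step. The oscillation along $e$ makes this motion compatible with convexity, and the oscillation along $h$ raises the function values from time $q$ on.

We have $\hat m_{j+1}-a_j\hat m_j=\xi_{j+1}\rho_{j+1}e_{j+1}=-(\hat w_{j+1}+b_j\hat w_j)$. Together with the recursions for $P_j$ and $Q_j$, this gives

$$m_{j+1}+w_{j+1}=a_jm_j-b_jw_j .$$

So $x_j:=m_j+w_j$ obeys (14) as soon as $\nabla f(x_j)=w_j$.

The vector $h$ has at most $5K$ nonzero coordinates, each with square at most $2G^2/(\xi\zeta)$. Also $x_0=(\delta+(P_0+1)/\delta)e-h$. Hence

$$2N\|h\|^2\le\xi\zeta,\qquad\|x_0\|^2\le\frac{25}{\delta^2}+\|h\|^2\le\frac{26N\xi}\zeta. \tag{17}$$

**Step 2.** We construct $f$. The alternating sums telescope to

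$$\langle\hat w_i,\hat m_j\rangle=-(-1)^{i+\min(i,j)}\zeta_i\xi_j,\qquad\langle h,\hat m_j\rangle=(-1)^jG_j .$$

Put $c_i=-(-1)^i\langle\hat w_i,h\rangle-Q_i\|h\|^2$. Its first term is a sum of nonnegative numbers, so (17) gives

$$P_i\xi+c_i\ge\zeta\xi-2N\|h\|^2\ge0. \tag{18}$$

In particular, $M_{ij}:=P_i\xi_j+Q_iG_j+c_i\ge0$. Direct expansion gives

$$\langle w_i,m_j\rangle=(-1)^{i+j}(M_{ij}+\zeta_i\xi_j)-(-1)^{i+\min(i,j)}\zeta_i\xi_j .$$

This equals $M_{ij}$ when $i-j$ is even, and is at most $-M_{ij}$ when $i-j$ is odd. In both cases,

$$\langle w_i,m_j-m_i\rangle\le M_{ij}-M_{ii}=P_i(\xi_j-\xi_i)+Q_i(G_j-G_i). \tag{19}$$

Define

$$\psi_j=\sum_{l=j+1}^NP_l(\xi_{l-1}-\xi_l)+Q_qG_j\ge0 .$$

Since $P_l$ decreases and $Q_l$ increases, $\psi_j-\psi_i$ is at least the right side of (19). By (18), we also have

$$\psi_i\le P_i(\xi_i-\xi)+Q_iG_i\le M_{ii}=\langle w_i,m_i\rangle .$$

Thus (3) holds, and Lemma 3 provides $f$ with $\nabla f(x_j)=w_j$.

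**Step 3.** We bound $f$ from below. The numbers $\omega_l=1/\xi_l+1/\xi_{l-1}$ are nondecreasing. Split $\mathcal I=\{q+1,\dots,q+3K\}$ into $K$ consecutive triples. On each triple $(l-1,l,l+1)$, choose $t\in[0,1]$ with $\omega_l=t\omega_{l-1}+(1-t)\omega_{l+1}$, and set

$$(\theta_{l-1},\theta_l,\theta_{l+1})=(t,1,1-t).$$

Then $\sum\theta_l=2K$ and $\sum(-1)^l\theta_l=\sum(-1)^l\theta_l\omega_l=0$. Put

$$\beta=\frac\xi{160}\sqrt{\frac N{K^3}}\le\xi,\qquad g=\beta\sum_{l\in\mathcal I}\theta_l\rho_le_l,\qquad S=\sum_{l\in\mathcal I}\theta_l\rho_l^2 .$$

We have $\|g\|^2\le\beta^2S$, and (16) gives $4K\zeta\le\xi S\le8K\zeta$.

The two vanishing sums show that $\langle g,h\rangle=0$, and that $\langle g,\hat w_j\rangle=0$ for $j\ge q+3K=N-K$. Hence

$$\langle g,x_j\rangle=\beta\xi_jS\qquad(N-K\le j\le N). \tag{20}$$

For $j<q$, we have $\langle g,m_j\rangle=0\le\psi_j$. For $j\ge q$,

$$\langle g,m_j\rangle\le\beta\xi_jS\le16\beta K\zeta=\tfrac12NG\le Q_qG\le\psi_j .$$

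So (4) applies. For $z$ in the convex hull in (15), it gives

$$f(z)\ge\langle g,z\rangle-\tfrac12\|g\|^2\ge\tfrac12\beta\xi S\ge2\beta K\zeta=\frac{\xi\zeta}{80}\sqrt{\frac NK}. \tag{21}$$

Combining this with (17) proves (15). If all $a_j=1$, then (20) does not depend on $j$, so (21) holds on the affine hull. □

**Theorem 2.** *Consider (1) with $\lambda=2/L$. For each of the following statements and each pair $n,k$ in its range, there is a finite-dimensional problem with $C=H$ and $R=\|x_0-p\|>0$ for which it holds.*

*(i) For $1\le k\le n$: $\ \|x_{n+2k}-x_n\|\ge\frac14R\sqrt{k/n}$.*

*(ii) For $1\le k\le n/8$: $\ H=\mathbf R^{n+3}$, and every $z$ in the affine hull of $x_{n+1-k},\dots,x_{n+1}$ satisfies*

$$f(z)-f^*\ge\frac{LR^2}{2400}\min\{n^{-2/3},(kn)^{-1/2}\}.$$

*In particular, $k=1$ gives $f(\bar x_n)-f^*\ge LR^2n^{-2/3}/2400$ for $n\ge8$.*

*(iii) For $1\le k\le n/200$: $\ f(z_{n,k})-f^*\ge10^{-4}LR^2k^{-1/3}n^{-2/3}$.*

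**Proof.** By scaling, let $L=1$. Take $a_j=b_j=1$ and $p=0$.

(i) Steps 1 and 2 above remain valid for any $N\ge1$ if $h$ and all $G_j$ are replaced by zero. Take $N=n+2k$, so that $R^2\le25N\le75n$. The coordinates of $x_{n+2k}-x_n$ along $e_{n+1},e_{n+3},\dots,e_{n+2k-1}$ all equal $2\sqrt2$. Hence $\|x_{n+2k}-x_n\|^2\ge8k$.

(ii) Apply Proposition 2 with $N=n+1\le9n/8$ and $K=\max\{k,\lfloor N^{1/3}/2\rfloor\}$.

(iii) Take $N=n+1$ and $K=\lceil3k^{2/3}N^{1/3}\rceil\le4k^{2/3}N^{1/3}\le N/8$. Here $\bar x_n=m_n$, so

$$f(\bar x_n)\le\psi_n\le2NG=\tfrac25\sqrt{N/K}.$$

Lemma 2 and the Cauchy–Schwarz inequality give

$$\|z_{n,k}-\bar x_n\|^2\le2kf(\bar x_n)\le K/4 .$$

Since $\|g\|\le2\beta\sqrt K$, the affine minorant (4) loses at most $\beta K$ between $\bar x_n$ and $z_{n,k}$. By (21) and (17),

$$f(z_{n,k})\ge\beta K\ge\frac{R^2}{4160\sqrt{KN}}\ge\frac{R^2}{8320\,k^{1/3}N^{2/3}} .$$

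As $n\ge200$, the claim follows. □

We now return to scheme (2) and assume the following.

**(S1)** $W_n=W$, where $W:C\to C$ is averaged and $\Omega=\mathrm{Fix}(W)\cap\Xi\ne\emptyset$. This covers the equilibrium and inclusion steps of [5] with constant parameters.

**(S2)** $A$ is bounded, self-adjoint and $\bar\gamma$-strongly positive with $1<\bar\gamma<2$. The mapping $V:C\to H$ is nonexpansive, and $F:H\to H$ is $\eta$-strongly monotone and $\kappa$-Lipschitz. Moreover, $0<\mu<2\eta/\kappa^2$ and $0\le\gamma<\tau=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$.

**(S3)** $\{\alpha_n\}\subset[0,1]$ and $\{s_n\}\subset(0,\|A\|^{-1})$ are nonincreasing, and $s_n\le\frac1{10(n+1)}$.

**Proposition 3.** *Under (S1)–(S3), the sequence (2) is bounded, and there is a nonincreasing sequence $\sigma_n=O(1/n)$ such that*

$$\|x_{n+1}-TWx_n\|\le\sigma_n,\qquad\|x_{j+r}-x_j\|\le\|x_{i+r}-x_i\|+r\sigma_i\quad(i\le j,\ r\ge1). \tag{22}$$

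*If $\sum s_n=\infty$, then $x_{n+1}-x_n\to0$.*

**Proof.** Write (2) as $x_{n+1}=\Phi_nx_n$, where

$$\Phi_nx=P_C\big[(I-s_nA)T_nWx+s_nVx+s_n\alpha_n(\gamma T_nWx-\mu FVx)\big].$$

We have $\|I-s_nA\|\le1-\bar\gamma s_n$, and $I-\alpha_n\mu F$ is $(1-\alpha_n\tau)$-Lipschitz. So $\Phi_n$ is a contraction with constant $1-(\bar\gamma-1)s_n$. For $p\in\Omega$ we have $\|\Phi_np-p\|=O(s_n)$, and boundedness follows by induction.

Uniformly on bounded sets, $\Phi_nx$ is a Lipschitz function of the pair $(s_n,s_n\alpha_n)$, with value $TWx$ at $(0,0)$. Let $\sigma_n$ be a sufficiently large constant multiple of $s_n+s_n\alpha_n$. For $x$ on the orbit we then have

$$\|\Phi_nx-TWx\|\le\sigma_n,\qquad\|\Phi_nx-\Phi_{n+r}x\|\le\sigma_n-\sigma_{n+r}.$$

Hence

$$\|x_{n+1+r}-x_{n+1}\|\le(1-(\bar\gamma-1)s_n)\|x_{n+r}-x_n\|+\sigma_n-\sigma_{n+r}.$$

Summation gives (22). The last assertion is Lemma 4 with $r=1$. □

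Thus, if $\alpha_n\to0$ and $\sum s_n=\infty$, the examples below satisfy every hypothesis of Theorem 3 in [5], including weak asymptotic regularity. One such choice is $\alpha_n=0$ and $s_n=1/(10(n+1)\log(n+3))$.

**Theorem 3.** *Assume (S1)–(S3) with $W=I$. Then the midpoints of (2) satisfy*

$$f(\bar x_n)-f^*=O(n^{-2/3}).$$

*Conversely, fix $\bar\gamma\in(1,2)$ and controls satisfying (S3) for $A=\bar\gamma I$, with $ns_n\to0$. There is a single problem on a separable Hilbert space, with $W=I$, such that*

$$\limsup_{n\to\infty}n^t\,(f(\bar x_n)-f^*)=\infty,\quad\forall t>2/3 .$$

**Proof.** Apply Proposition 1 to the segment $x_{\lfloor n/2\rfloor},\dots,x_{n+1}$ with $\sigma=\sigma_{\lfloor n/2\rfloor}$. By Proposition 3, conditions (H1)–(H3) hold with a large $R$ independent of $n$. This gives the upper bound.

For the converse, take $C=H$, $L=1$, $A=\bar\gamma I$, $V=0$, $F=I$, $\mu=1$, $\gamma=0$, and zero equilibrium and inclusion data. Then (2) is (14) with

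$$a_j=1-\bar\gamma s_j,\qquad b_j=(1-\bar\gamma s_j)\frac{1-3s_j}{1-s_j}\ge1-5s_j .$$

So (13) holds, and

$$b_0\cdots b_n\ge\exp\Big(-10\sum_{j\le n}s_j\Big)=n^{-o(1)}.$$

For $n=2^r$ with $r\ge3$, use Proposition 2 with $N=n+1$ and $K=\lfloor N^{1/3}/2\rfloor$. Rescale the example by $f\mapsto c^2f(\cdot/c)$ and $x_0\mapsto cx_0$, so that its starting point has norm $1/r$.

On the Hilbert direct sum of these examples, let $f$ be the sum of their functions. It is convex, has $1$-Lipschitz gradient, and has minimum $f(0)=0$. The starting points form a vector of this space, and the scheme acts on each summand separately. All summands of $f$ are nonnegative, so $f(\bar x_n)\ge n^{-2/3-o(1)}$ along $n=2^r$. □

**Theorem 4.** *Assume (S1)–(S3). Then the midpoints of (2) satisfy*

$$f(\bar x_n)-f^*=O(n^{-1/2}).$$

*Conversely, fix $\bar\gamma$ and the controls as in the converse part of Theorem 3. There is a single problem on a separable Hilbert space, with one linear variational inclusion, such that*

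$$\limsup_{n\to\infty}n^t\,(f(\bar x_n)-f^*)=\infty,\quad\forall t>1/2 .$$

**Proof. Step 1.** We prove the upper bound, normalizing at a point $p\in\Omega$. Call a nonnegative sequence *block-bounded* if its sums over $n\le i\le2n$ are bounded in $n$. This property is preserved by sums and by fixed shifts. Put

$$\Delta_i=\|x_i\|^2-\|Tv_i\|^2\ge D(v_i)+\nu\|x_i-v_i\|^2 .$$

By (22),

$$\Delta_i\le\|x_i\|^2-\|x_{i+1}\|^2+O(1/i),$$

$$D(v_i,v_{i+1})\le\|x_i-x_{i+1}\|^2-\|x_{i+1}-x_{i+2}\|^2+O(1/i).$$

Thus $\Delta_i$ and $E(v_i,v_{i+1})$ are block-bounded. By Lemma 5(i), so is $d_i^2$, where

$$d_i=\|Yv_i-v_{i+1}\|\le\|Uv_i\|+\sigma_i+\|x_{i+1}-v_{i+1}\| .$$

Expanding squares and using Lemma 5(i),(ii), we obtain

$$\|Yv_{i+1}-v_i\|^2\le d_i^2+D(v_i)+E(v_i,v_{i+1}).$$

Also $\|v_{i+2}-v_i\|\le d_{i+1}+\|Yv_{i+1}-v_i\|$. It follows that $\|v_{i+2}-v_i\|^2$, and hence $\|x_{i+2}-x_i\|^2$, is block-bounded.

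So some $i\in[n/2,n-1]$ has $\|x_{i+2}-x_i\|=O(n^{-1/2})$. By (22), $\|x_{n+1}-x_{n-1}\|=O(n^{-1/2})$, and therefore

$$\Delta_{n-1}+\Delta_n=O(n^{-1/2}).$$

Put $z=(v_n+Tv_n)/2$. Lemma 5(iii) with $x'=x$, together with (22), shows that $\ell(x_n)$, $\ell(x_{n+1})$ and $f_0(z)$ are $O(n^{-1/2})$. The same holds for $\|\bar x_n-z\|^2$, since $2\|\bar x_n-z\|\le\|x_n-v_n\|+\sigma_n$. Lemma 1 gives

$$f_0(\bar x_n)\le2f_0(z)+\|\bar x_n-z\|^2,$$

which proves the upper bound.

**Step 2.** We build an example for one large $n$. Let $C=H$ be complex $L^2[-1,1]$ with normalized measure, regarded as a real Hilbert space. Keep $L,A,V,F,\mu,\gamma$ as in the proof of Theorem 3.

Put $\varrho=\cos(n^{-1/2})$, and let $W$ be multiplication by $\varrho\exp(\mathrm i\omega/\sqrt n)$, where $\omega\in[-1,1]$. The bounded linear operator $\mathcal R=W^{-1}-I$ is monotone because $\cos(\omega/\sqrt n)\ge\varrho$. It is therefore maximal monotone, and $W$ is the resolvent step for the inclusion $0\in\mathcal Rx$.

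Take $x_0=1$ and the unit vector $e=\exp(\mathrm i\omega\sqrt n)$. With $\operatorname{sinc}t=(\sin t)/t$,

$$\langle W^jx_0,e\rangle=\varrho^j\operatorname{sinc}\frac{n-j}{\sqrt n}.$$

Set

$$\xi_j=\prod_{l<j}(1-\bar\gamma s_l),\qquad\xi=\xi_{n+1}=n^{-o(1)},\qquad J=\lceil16\sqrt n\rceil,\qquad\varepsilon=\frac{\xi}{32(J+1)}.$$

Define $f(x)=\phi(\langle x,e\rangle-\xi/8)$, where $\phi(0)=0$ and $\phi'(t)=\min\{\max(t,0),\varepsilon\}$. Then $f$ is convex, $\nabla f$ is $1$-Lipschitz, $f^*=0$ and $0\in\Omega$.

Let $\hat x_j=\xi_jW^jx_0$. For large $n$ and $j<n-J$, we claim that $\langle W\hat x_j,e\rangle\le\xi/8$. If $j\ge(n+1)/4$, this follows from (16), since the sinc factor has modulus at most $1/16$. For smaller $j$, the inner product is at most $2/\sqrt n\le\xi/8$.

Hence $\nabla f(W\hat x_j)=0$ for these $j$, and $x_j=\hat x_j$ for $j\le n-J$. Each later step increases $\|x_j-\hat x_j\|$ by at most $2\varepsilon$. Thus $\|x_j-\hat x_j\|\le\xi/16$ for $j\le n+1$.

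Since $\varrho^{n+1}\to\exp(-1/2)$, we have $\langle\hat x_j,e\rangle\ge\xi/4$ for $j=n,n+1$ and large $n$. Consequently,

$$f(\bar x_n)\ge\phi(\xi/16)\ge\varepsilon\xi/32=n^{-1/2-o(1)}.$$

The operators $\mathcal R$ are uniformly bounded. Rescaling these examples and taking their direct sum over large $n=2^r$, as in Theorem 3, completes the proof. □

**Remark 1.** Let $s_n=\vartheta/(n+1)$ with $0<\vartheta\le1/10$, and let $W=I$. Proposition 2 gives a worst-case midpoint error of order at least $n^{-2/3-2(\bar\gamma+2)\vartheta}$. So the rate $1/n$ also fails for these controls when $\vartheta<1/(6\bar\gamma+12)$. We do not claim that this threshold is sharp. Our lower bounds use growing or infinite dimension, and they leave the rates in a fixed dimension undetermined.
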